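# A Short Proof of the Asymptotic Bayes Optimality of the Horseshoe Decision Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datta and Ghosh (2013) showed that, in the sparse two-groups model, the horseshoe decision rule attains the risk of the Bayes oracle up to a constant factor when the global shrinkage parameter $\tau$ is of the order of the proportion of signals. Ghosh and Chakrabarti (2017) reduced the factor to one. We give a short, self-contained proof of the theorem in this sharp form. The shrinkage weight is the logarithmic derivative of a single integral, and the derivative of that integral lies between two asymptotically equal functions that do not involve $\tau$. This one inequality locates the rejection threshold, and both error probabilities follow with their exact constants. The proof needs no posterior concentration inequality, no splitting of integrals and no auxiliary constants.

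**Keywords:** Multiple Testing, Horseshoe Prior, Sparsity, Bayes Oracle, Rejection Threshold.

## 1 Introduction

The two-groups normal model is a standard benchmark for procedures that test many hypotheses at once. Let $\nu_1,\ldots,\nu_m$ be independent Bernoulli$(p)$ indicators. The mean $\theta_i$ is zero if $\nu_i=0$ and is drawn from $\mathcal N(0,\psi^2)$ if $\nu_i=1$. Each mean is observed with independent normal noise of known variance, which we scale to one, so that

$$Y_i\sim(1-p)\,\mathcal N(0,1)+p\,\mathcal N(0,1+\psi^2),\qquad i=1,\ldots,m. \tag{1}$$

The problem is to test $H_{0i}:\nu_i=0$ against $H_{Ai}:\nu_i=1$ for every $i$. The risk of a procedure is its expected number of wrong decisions.

The smallest possible risk, $R_{opt}$, belongs to the Bayes oracle, which knows $p$ and $\psi$. Bogdan, Chakrabarti, Frommlet, and Ghosh (2011) studied it in the sparse regime where $p\to0$ and $2\log(1/p)/\psi^2\to C\in(0,\infty)$. Carvalho, Polson, and Scott (2010) proposed a test based instead on a continuous prior, the horseshoe, with one tuning parameter $\tau$. The main theorem of Datta and Ghosh (2013) says that in this regime, with $\tau$ of the same order as $p$, the error probabilities and the risk of the horseshoe rule satisfy

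$$t_1\le\frac{2\tau}{\sqrt{\log(1/\tau)}}(1+o(1)),\qquad t_2\le\big(2\Phi(3\sqrt C)-1\big)(1+o(1)), \tag{2}$$

$$\frac{R_{HS}}{R_{opt}}\le\frac{2\Phi(3\sqrt C)-1}{2\Phi(\sqrt C)-1}(1+o(1)). \tag{3}$$

In particular, $R_{HS}=O(R_{opt})$. These relations are printed there as equalities, but they are derived from one-sided bounds. The exact values obtained below show that they must be read as inequalities.

Ghosh, Tang, Ghosh, and Chakrabarti (2016) improved the constant in (3), simplified parts of the argument and extended it to a class of heavy-tailed priors. Ghosh and Chakrabarti (2017) then proved that $R_{HS}/R_{opt}\to1$ for horseshoe-type priors. Salomond (2017) treated more general scale mixtures, with a constant that is not sharp. More recently, Polson, Sokolov, and Zantedeschi (2026) have related this optimality to moderate deviations, and Banerjee, Castillo, and Villers (2026) have obtained frequentist guarantees for other tests built on the horseshoe posterior.

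The work closest to ours in technique concerns estimation. Van der Pas, Kleijn, and van der Vaart (2014) study the shrinkage weight through the same ratio of integrals that we use. Van der Pas, Szabó, and van der Vaart (2017) found the asymptotic form of both integrals, with error rates, and our Corollary 3.1 could also be deduced from their expansions. The point at which the weight equals one half appears as well in Han (2026), in the calibration of $\tau$ for worst-case risk.

Our contribution is therefore the proof, and we claim neither the limit $R_{HS}/R_{opt}\to1$ nor the leading terms of those expansions as new. The awkward part of the weight is its denominator, whose integrand develops two competing peaks. We avoid estimating it directly for $y\neq0$. Its derivative with respect to $y^2/2$ is the numerator, which is easy to bound on both sides. Integrating those bounds gives the denominator, and the constant of integration is an arctangent.

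## 2 Horseshoe prior

Under the horseshoe prior, $\theta_i\mid\lambda_i\sim\mathcal N(0,\lambda_i^2\tau^2)$, where the $\lambda_i$ are independent standard half-Cauchy variables. We take $\tau\in(0,1)$ to be non-random and drop the index $i$. With $\kappa=1/(1+\lambda^2\tau^2)$, the horseshoe decision rule is

$$\text{reject } H_0 \text{ if } E(1-\kappa\mid y,\tau)>\tfrac12 .$$

A change of variables shows that the prior density of $\kappa$ is proportional to $\kappa^{-1/2}(1-\kappa)^{-1/2}(1-\kappa+\tau^2\kappa)^{-1}$. Given $\kappa$, the observation is $\mathcal N(0,1/\kappa)$, so the likelihood is proportional to $\kappa^{1/2}e^{-\kappa y^2/2}$. Put

$$z=1-\kappa,\qquad s=y^2/2 .$$

The posterior density of $z$ is then proportional to the integrand of

$$D_\tau(s)=\int_0^1\frac{z^{-1/2}e^{sz}}{z+\tau^2(1-z)}\,dz. \tag{4}$$

Since $z$ is bounded, we may differentiate in $s$ under the integral sign. The shrinkage weight $w_\tau(s)=E(z\mid y,\tau)$ thus satisfies

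$$w_\tau(s)=\frac{D_\tau'(s)}{D_\tau(s)},\qquad w_\tau'(s)=\operatorname{Var}(z\mid y,\tau)>0. \tag{5}$$

These are the usual exponential family identities. The first is a form of Tweedie's formula; see Pericchi and Smith (1992) and Carvalho et al. (2010).

## 3 Theoretical Results

Section 3.1 sets out the asymptotic framework and computes the oracle risk. Section 3.2 finds the threshold of the horseshoe rule and contains all the analysis of the posterior. The two error probabilities and the risk are read off in Sections 3.3 to 3.5. Between positive quantities, $a\sim b$ means $a/b\to1$.

### 3.1 Bayes Oracle

We work in the framework of Bogdan et al. (2011), suppressing the dependence of $p$, $\psi$ and $\tau$ on $m$.

**Assumption 3.1.** *As $m\to\infty$,*

$$p\to0,\qquad \psi^2\to\infty,\qquad \frac{1}{\psi^2}\log\Big\{\psi^2\Big(\frac{1-p}{p}\Big)^2\Big\}\to C\in(0,\infty).$$

Since $(\log\psi^2)/\psi^2\to0$, the assumption gives

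$$\frac{2\log(1/p)}{1+\psi^2}\to C. \tag{6}$$

Consider any rule that rejects $H_{0i}$ when $Y_i^2/2>s$. Under (1), its risk is $R=m\{(1-p)t_1+pt_2\}$, where

$$t_1=2\{1-\Phi(\sqrt{2s})\},\qquad t_2=2\Phi\Big(\sqrt{\frac{2s}{1+\psi^2}}\Big)-1. \tag{7}$$

The normal tail formula $1-\Phi(x)\sim\phi(x)/x$ gives

$$t_1\sim\frac{e^{-s}}{\sqrt{\pi s}}\qquad\text{as } s\to\infty. \tag{8}$$

The oracle rejects when the likelihood ratio exceeds $(1-p)/p$. It is a rule of the above kind, with threshold

$$s_*=\frac{1+\psi^2}{\psi^2}\Big\{\log\frac{1-p}{p}+\frac12\log(1+\psi^2)\Big\}.$$

For $p<1/2$ we have $e^{-s_*}\le p/(1-p)$, so its type I error is $o(p)$ by (8). Also $2s_*/(1+\psi^2)\to C$ by (6). We recover the formula of Bogdan et al. (2011),

$$R_{opt}\sim mp\,\big(2\Phi(\sqrt C)-1\big). \tag{9}$$

### 3.2 Technical facts

To first order, $D_\tau$ depends on $\tau$ only through its value at zero.

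**Theorem 3.1.** *As $\tau\to0$, $D_\tau(0)\sim\pi/\tau$. As $s\to\infty$, uniformly in $\tau\in(0,1)$,*

$$D_\tau'(s)\sim\frac{e^s}{s}\qquad\text{and}\qquad D_\tau(s)-D_\tau(0)\sim\frac{e^s}{s}. \tag{10}$$

This is enough to find where the weight crosses one half.

**Corollary 3.1.** *For all sufficiently small $\tau$, there is a number $s_\tau>0$ such that the horseshoe rule rejects exactly when $y^2/2>s_\tau$. As $\tau\to0$,*

$$\frac{e^{s_\tau}}{s_\tau}\sim\frac{\pi}{\tau}\qquad\text{and}\qquad s_\tau\sim\log(1/\tau). \tag{11}$$

*Proof.* (Theorem 3.1) The substitution $z=\tau^2x^2$ in (4) gives

$$D_\tau(0)=\frac2\tau\int_0^{1/\tau}\frac{dx}{1+(1-\tau^2)x^2}=\frac{2}{\tau\sqrt{1-\tau^2}}\arctan\frac{\sqrt{1-\tau^2}}{\tau}\sim\frac\pi\tau .$$

Let $g_a(s)=\int_0^1z^ae^{sz}\,dz$ for $a=\pm\frac12$. The denominator in (4) lies between $z$ and $1$, so

$$g_{1/2}(s)\;\le\;D_\tau'(s)\;\le\;g_{-1/2}(s). \tag{12}$$

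For every real $b$, the derivative of $s^be^s$ is asymptotic to $s^be^s$. Applying l'Hôpital's rule with $b=a$ and then with $b=-1$, we get

$$g_a(s)=s^{-a-1}\int_0^sx^ae^x\,dx\sim\frac{e^s}{s},\qquad \int_0^sg_a(r)\,dr\sim\frac{e^s}{s}.$$

Hence (12) gives the first relation in (10), and the integral of (12) over $[0,s]$ gives the second. Both are uniform because $g_a$ does not depend on $\tau$. □

*Proof.* (Corollary 3.1) By (5), $w_\tau$ is continuous and strictly increasing. For fixed $\tau$, it tends to $1$ as $s\to\infty$, by (10). For fixed $s\ge0$, (12) gives $w_\tau(s)\le g_{-1/2}(s)/D_\tau(0)\to0$ as $\tau\to0$. So for small $\tau$ the weight crosses $\frac12$ at a unique point $s_\tau$, and $s_\tau\to\infty$ as $\tau\to0$.

At that point $D_\tau(s_\tau)=2D_\tau'(s_\tau)$. Theorem 3.1 therefore gives

$$\frac\pi\tau\sim D_\tau(0)=2D_\tau'(s_\tau)-\{D_\tau(s_\tau)-D_\tau(0)\}=(2-1+o(1))\,\frac{e^{s_\tau}}{s_\tau}.$$

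Taking logarithms, $s_\tau-\log s_\tau=\log(\pi/\tau)+o(1)$, and so $s_\tau\sim\log(1/\tau)$. □

### 3.3 Type I error

From here on, $t_1$ and $t_2$ refer to the horseshoe rule. They are given by (7) with $s=s_\tau$.

**Theorem 3.2.** *As $\tau\to0$,*

$$t_1\sim\frac{\tau}{\{\pi\log(1/\tau)\}^{3/2}}.$$

*Proof.* By (8) and (11), $t_1\sim e^{-s_\tau}/\sqrt{\pi s_\tau}\sim\tau/(\pi s_\tau)^{3/2}$, and $s_\tau\sim\log(1/\tau)$. □

### 3.4 Type II error

The limiting type II error depends on $\tau$ only through its logarithm.

**Theorem 3.3.** *Under Assumption 3.1, if $\log(1/\tau)\sim\log(1/p)$, then*

$$t_2\to2\Phi(\sqrt C)-1.$$

*Proof.* By (11) and (6), $2s_\tau/(1+\psi^2)\to C$. Substitute this in (7). □

### 3.5 Optimality of the horseshoe decision rule

We can now prove the main theorem.

**Theorem 3.4.** *Suppose that Assumption 3.1 holds and that $\tau/p$ is bounded away from $0$ and $\infty$. Then*

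$$R_{HS}\sim mp\,\big(2\Phi(\sqrt C)-1\big)\sim R_{opt},$$

*and the bounds (2) and (3) hold.*

*Proof.* Theorem 3.2 gives $t_1=o(\tau)=o(p)$. Since $\log(1/\tau)=\log(1/p)+O(1)$, Theorem 3.3 applies. Therefore

$$\frac{R_{HS}}{mp}=\frac{(1-p)\,t_1}{p}+t_2\;\longrightarrow\;2\Phi(\sqrt C)-1, \tag{13}$$

and (9) gives $R_{HS}\sim R_{opt}$. The first bound in (2) follows from Theorem 3.2. The second bound and (3) follow because $\Phi(\sqrt C)<\Phi(3\sqrt C)$. □

If one assumes only $\tau=O(p)$, then $t_1=o(p)$ and $t_2\le1$ still give $R_{HS}=O(R_{opt})$.

Because the error rates are exact, they also identify every vanishing choice of $\tau$ that attains the oracle risk. The following by-product is the horseshoe counterpart of the criterion of Bogdan et al. (2011) for fixed thresholds.

**Corollary 3.2.** *Suppose that Assumption 3.1 holds and that $\tau\to0$. Then $R_{HS}\sim R_{opt}$ if and only if*

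$$\log(1/\tau)\sim\log(1/p)\qquad\text{and}\qquad \tau=o\big(p\,\{\log(1/p)\}^{3/2}\big).$$

*Proof.* Under the two conditions, Theorems 3.2 and 3.3 give (13).

Conversely, suppose that (13) holds. Then $t_1=O(p)$, and taking logarithms in Theorem 3.2 shows that $\liminf\,\log(1/\tau)/\log(1/p)\ge1$. By (6), (7) and (11), $\liminf t_2\ge2\Phi(\sqrt C)-1$. So (13) forces both $t_2\to2\Phi(\sqrt C)-1$ and $t_1=o(p)$. The former gives $2s_\tau/(1+\psi^2)\to C$, which is the first condition by (6) and (11). The latter then gives the second condition by Theorem 3.2. □

## 4 Discussion

The proof of Theorem 3.4 rests on the inequality $z\le z+\tau^2(1-z)\le1$. Its other ingredients are the positivity of a variance, l'Hôpital's rule, an arctangent integral and the normal tail formula. The earlier routes require more.

- Datta and Ghosh (2013) prove two concentration inequalities for the posterior of $\kappa$, one for each kind of error. Each needs a further argument to pass from posterior probabilities to the posterior mean. The factor $3$ in (3) comes from the cut points chosen along the way.
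- Ghosh et al. (2016) and Ghosh and Chakrabarti (2017) also control the two errors by separate posterior inequalities. The sharp limit is reached by carrying auxiliary constants through the type II bound and optimizing over them at the end. These steps remain when their argument is specialized to the horseshoe.
- One could start from the expansions of van der Pas et al. (2017), whose integrals $I_{-1/2}$ and $I_{1/2}$ are our $D_\tau$ and $D_\tau'$. Their proof for $I_{-1/2}$ distinguishes two ranges of $y$, and cuts the integral into three pieces in one range and two in the other. The integral $I_{1/2}$ needs a separate lemma. Here (12) and its integral cover both, for all $\tau$ at once.

The longer arguments deliver things that ours does not, namely results for whole classes of priors in the second case and rates for the remainders in the third.

Theorem 3.1 also explains the resemblance between the shrinkage weight and the posterior inclusion probability that Carvalho et al. (2010) and Datta and Ghosh (2013) observed numerically. As $\tau\to0$ and $|y|\to\infty$, at any relative rate, it gives

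$$E(1-\kappa\mid y,\tau)\sim\Big\{1+\frac{\pi y^2}{2\tau}\,e^{-y^2/2}\Big\}^{-1}.$$

Under (1), the inclusion probability has the same form, with $p$ in the role of $\tau$:

$$P(\nu=1\mid y)=\Big\{1+\frac{1-p}{p}\sqrt{1+\psi^2}\,\exp\Big(-\frac{y^2}{2}\,\frac{\psi^2}{1+\psi^2}\Big)\Big\}^{-1}.$$

Throughout, $\tau$ has been a tuning parameter, as it is in the theorems of Datta and Ghosh (2013). Their evidence for the full Bayes choice of $\tau$ is numerical, and we make no claim about that procedure.
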